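# Exact Limits on Invariant Explorations in Model-Free Reinforcement Learning for Nonlinear Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—On-policy learning for a zero-sum game applies both learned policies to the plant and adds explorations that are assumed to keep the state in a compact region. This paper determines when that can be guaranteed without prior bounds on the dynamics. First, we find exactly which amplitudes are safe for all smooth plants sharing the learned critic, the learned policies and the unexplored closed loop. This requires at least two states, stabilizing policies, and a positive definite, radially unbounded critic with no nonzero critical point. Then, planar polynomial games are constructed in which the iteration reaches the Nash equilibrium in one step and the learned controller has an arbitrarily small $L_2$ gain. Nevertheless, every sampled exploration rule of small amplitude, adaptive or not, fails on one of these games if its control component is bounded away from zero. Finally, if a fraction $\alpha$ of the equilibrium disturbance policy is applied, the best universal amplitude is $\sqrt{1-2\alpha}$ times the one-player bound for $\alpha<1/2$, and zero otherwise.**

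## I. INTRODUCTION

Nonlinear $H_\infty$ control can be posed as a zero-sum game between a controller and a disturbance, whose value solves the Hamilton-Jacobi-Isaacs (HJI) equation [1]. Wu and Luo solve this equation by updating both policies simultaneously in [2]. When the dynamics are unknown, each update is computed from data, and the plant must be excited without leaving its operating region.

Two kinds of methods collect such data. Off-policy methods use inputs unrelated to the policies being evaluated. Luo et al. develop one in [3] and list practical drawbacks of on-policy learning. Zhu et al. remove all model knowledge in [4], and Wu et al. remove the critic for linear games in [5].

On-policy methods apply the learned policies and add explorations. For one player, Lee et al. introduce invariant explorations in [6] and give an admissible amplitude in terms of the cost and the value function. Li et al. use on-policy explorations for linear games in [7]. Zhang et al. carry the scheme to nonlinear games in [8], where invariant explorations are assumed to be given and are used in every iteration. No counterpart of the bound in [6] is supplied. Confinement of the learning trajectory still appears as a hypothesis in recent work such as [9].

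In this paper, we determine how far that assumption can be replaced by a guarantee. Under the regularity conditions stated below, the results are as follows.

1. An amplitude is safe for all plants compatible with the learned functions exactly when one level set of the critic certifies it. With three or more states, no finite record of experiments changes the answer.
2. The safe amplitude can drop to zero after the first iteration of [8], even if that iteration finds the exact equilibrium and the attenuation margin is arbitrarily large.
3. At the equilibrium, a bound of the one-player type exists exactly when less than half of the disturbance policy is applied.

Several ideas used here have precedents. Teel and Hespanha show in [10] that small inputs can destabilize exponentially stable systems. One-player optimality protects against this, and the question here is whether Nash optimality does. Quantifying over all compatible plants is the viewpoint of data informativity [11]. Building plants around a prescribed value function is the converse method of [12]. Converse barrier theorems such as [13] produce some barrier function, whereas Theorem 2 shows that the learned critic itself must be one.

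Section II describes the scheme and the compatible plants. Section III proves the results, Section IV works through two examples, and Section V concludes.

## II. PRELIMINARY

### A. The game and the policy iteration

Consider

$$\dot x=f(x)+g(x)u+k(x)w \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $w\in\mathbb R^q$ and running cost $r=|h(x)|^2+u^{\mathrm T}Ru-\gamma^2|w|^2$. All data and policies are smooth. The functions $f$, $h$ and all policies vanish at the origin.

We rescale the inputs so that $R=I$ and $\gamma=1$. In the original units, the amplitude $|e|$ of an exploration $e=(e_u,e_w)$ is $(e_u^{\mathrm T}Re_u+\gamma^2|e_w|^2)^{1/2}$, and $L_2$ gains are fractions of $\gamma$.

Iteration $i$ of [2], [8] solves

$$\nabla V_i^{\mathrm T}(f+gu_i+kw_i)+r(x,u_i,w_i)=0,\quad V_i(0)=0, \tag{2}$$

$$u_{i+1}=-\tfrac12g^{\mathrm T}\nabla V_i,\qquad w_{i+1}=\tfrac12k^{\mathrm T}\nabla V_i. \tag{3}$$

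In [8], three networks approximate $V_i$, $u_{i+1}$ and $w_{i+1}$. We grant the learner these functions exactly. A fixed point $(V^*,u^*,w^*)$ solves the HJI equation, which can be written as

$$\nabla V^{*\mathrm T}(f+gu+kw)+r(x,u,w)=|u-u^*|^2-|w-w^*|^2 \tag{4}$$

for all $x,u,w$. If $(u^*,w^*)$ is stabilizing, (4) makes it the Nash equilibrium among inputs that bring the state to zero.

### B. Explorations and compatible plants

Fix $i$, and write $V=V_i$ and $\Omega_c=\{V\le c\}$. New data are collected under policies $(\bar u,\bar w)$:

$$\dot x=X(t,x):=f+g(\bar u+e_u(t))+k(\bar w+e_w(t)). \tag{5}$$

By (2) and (3),

$$\dot V=-a(x)+b(x)^{\mathrm T}e(t), \tag{6}$$

where

$$a=r(x,u_i,w_i)+2u_{i+1}^{\mathrm T}(\bar u-u_i)-2w_{i+1}^{\mathrm T}(\bar w-w_i),\qquad b=2\begin{bmatrix}-u_{i+1}\\ w_{i+1}\end{bmatrix}.$$

The learner knows both $a$ and $b$. The scheme of [8] takes $(\bar u,\bar w)=(u_{i+1},w_{i+1})$, which gives

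$$a=|h|^2+|u_{i+1}|^2+|u_{i+1}-u_i|^2-|w_{i+1}|^2-|w_{i+1}-w_i|^2 .$$

With one player the last two terms are absent, so $a\ge|h||b|$. Every exploration with $|e|\le\min_{V=c}|h|$ then leaves $\Omega_c$ invariant. We call this the one-player bound; it is the kind of guarantee obtained in [6].

*Definition 1:* A *twin* of (1) is a plant

$$\tilde f=f-G\bar u,\qquad \tilde g=g+G,\qquad \tilde k=k,$$

with the same cost, where $G:\mathbb R^n\to\mathbb R^{n\times m}$ is smooth and $\nabla V^{\mathrm T}G=0$.

A twin satisfies (2), (3) and (6) with the same learned functions. Since $\tilde f+\tilde g\bar u=f+g\bar u$, it also has the same response to every disturbance under $\bar u$. Its explored dynamics are

$$\dot x=X(t,x)+G(x)e_u(t).$$

*Definition 2:* Let $0<c_0\le c_1$. An amplitude $E>0$ is *safe* for $(c_0,c_1)$ if, for every twin and every measurable $e$ with $|e|\le E$, all trajectories starting in $\Omega_{c_0}$ remain in $\Omega_{c_1}$.

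*Remark 1:* Invariance of any region between $\Omega_{c_0}$ and $\Omega_{c_1}$ implies this confinement, so the negative results apply to regions of any shape. In general a twin need not share earlier iterates, or be stabilized by earlier policies. The twins in Section III-C share the entire run and are stabilized throughout it.

*Assumption 1:* We have $n\ge2$. The critic $V$ is smooth, positive definite and radially unbounded, and $\nabla V(x)\ne0$ for $x\ne0$.

Let $M=\{V=1\}$. The flow of $\nabla V/|\nabla V|^2$ gives a diffeomorphism $\Psi:(0,\infty)\times M\to\mathbb R^n\setminus\{0\}$ with $V(\Psi(c,s))=c$. Hence $M$ is a compact connected manifold. Define

$$\psi(c,s,e)=-a(\Psi(c,s))+b(\Psi(c,s))^{\mathrm T}e,\qquad H(c,e)=\max_{s\in M}\psi(c,s,e).$$

Both functions are locally Lipschitz for $c>0$.

The diffeomorphisms of a connected manifold of dimension at least two act transitively on ordered tuples of distinct points [14]. So for $n\ge3$, any finitely many distinct points of $M$ lie in any prescribed order on a smooth embedded arc. For $n=2$, $M$ is a circle, and the same holds for up to three points.

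## III. LIMITS OF INVARIANT EXPLORATIONS

Assumption 1 holds throughout. An exploration on $[0,T]$ is called *regular* if it is smooth and $e_u$ has finitely many zeros. Finite sums of damped or undamped sinusoids with $e_u\not\equiv0$ are regular.

A *record* $\Gamma$ is the union of finitely many trajectories of (1) with finite duration and bounded inputs. A twin with $G=0$ near $\Gamma$ reproduces all these experiments.

### A. Trajectories of the twins

The first lemma shows that (6) is essentially the only constraint on an embedded trajectory.

*Lemma 1:* Let $e$ be regular, and let $x:[0,T]\to\mathbb R^n\setminus\{0\}$ be a smooth embedding that satisfies (6), with $\dot V\ne0$ at each zero of $e_u$. Then $x$ is a uniform limit of twin trajectories driven by $e$ and starting at $x(0)$. If $n\ge3$ and $\Gamma$ is a record, the twins can be chosen with $G=0$ near $\Gamma$, with initial states that converge to $x(0)$.

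*Proof:* Put $d(t)=\dot x(t)-X(t,x(t))$, and let $\Pi(y)$ be the orthogonal projection onto $\nabla V(y)^\perp$. By (6), $\Pi(x(t))d(t)=d(t)$.

Let $Z$ be the zero set of $e_u$. Choose smooth $\chi_\nu:[0,T]\to[0,1]$ that vanish near $Z$ and equal $1$ outside its $1/\nu$-neighborhood. Let $y_\nu$ solve

$$\dot y=X(t,y)+\chi_\nu(t)\Pi(y)d(t),\qquad |y(0)-x(0)|\le1/\nu. \tag{7}$$

By Gronwall's inequality, $y_\nu$ exists on $[0,T]$ for large $\nu$ and tends to $x$ uniformly. Also $\dot y_\nu\to\dot x$ uniformly on compact sets disjoint from $Z$.

For $t_0\notin Z$, we have $\dot x(t_0)^{\mathrm T}\dot y_\nu>0$ on a fixed neighborhood of $t_0$ for large $\nu$. For $t_0\in Z$, the derivative $\frac{d}{dt}V(y_\nu)=-a(y_\nu)+b(y_\nu)^{\mathrm T}e$ has a fixed nonzero sign on such a neighborhood. By compactness there is $\ell>0$ such that, for large $\nu$, $y_\nu$ has nonzero velocity and is injective on every interval of length $\ell$. For $|t-t'|\ge\ell$, the distance $|x(t)-x(t')|$ is bounded away from zero. Hence $y_\nu$ is an embedding for large $\nu$.

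The matrix $\chi_\nu d\,e_u^{\mathrm T}/|e_u|^2$, taken to be zero on $Z$, is smooth in $t$. It therefore defines a smooth function on the embedded arc $y_\nu([0,T])$. Extend it to a smooth $G_0$ supported in a small neighborhood of the arc, away from the origin, and set $G=\Pi G_0$. Then $\nabla V^{\mathrm T}G=0$, and (7) shows that $y_\nu$ is a trajectory of this twin. Taking $y_\nu(0)=x(0)$ proves the first claim.

For the second claim, fix $\nu$. The initial states whose solutions of the differential equation in (7) meet $\Gamma$ form the image of a subset of $[0,T]\times\Gamma$ under the locally Lipschitz backward flow. Since $\Gamma$ consists of Lipschitz arcs, this image has measure zero for $n\ge3$. Choose $y_\nu(0)$ outside it, and take the support of $G_0$ disjoint from $\Gamma$. ■

The next construction produces embedded curves even in the plane. Take a partition $0=\tau_0<\dots<\tau_N=T$, distinct points $s_1,\dots,s_N\in M$, and a signal $e$ that is smooth up to the ends of each interval of the partition. Suppose that $\bar c>0$ is continuous and solves

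$$\dot{\bar c}=\psi(\bar c,s_j,e(t))\quad\text{on }(\tau_{j-1},\tau_j]. \tag{8}$$

For small $\delta>0$, call the intervals $(\tau_j,\tau_j+\delta)$, $1\le j<N$, *transits*. Let $s^\delta$ be a smooth path that starts at $s_1$ and is constant outside the transits. During the $j$th transit it runs with nonzero velocity along a fixed embedded arc from $s_j$ to $s_{j+1}$.

Let $e^\delta$ be smooth, bounded uniformly in $\delta$, and equal to $e$ outside the transits. Let $c^\delta$ solve $\dot c=\psi(c,s^\delta,e^\delta)$ with $c^\delta(0)=\bar c(0)$.

*Lemma 2:* Suppose that $\dot{\bar c}$ is bounded below by a positive constant. Then $c^\delta\to\bar c$ uniformly as $\delta\to0$. For small $\delta$, the curve $\Psi(c^\delta,s^\delta)$ is a smooth embedding that satisfies (6) for $e^\delta$, and $\dot V>0$ outside the transits.

*Proof:* The two scalar equations differ by a bounded amount on a set of measure at most $N\delta$. Gronwall's inequality gives the convergence, and hence $\dot c^\delta>0$ outside the transits. Inside them $\dot s^\delta\ne0$, so the velocity never vanishes. Equation (6) holds by construction.

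Let $\ell=\frac12\min_j(\tau_j-\tau_{j-1})$ and $\delta<\ell$. For small $\delta$, times more than $\ell$ apart have different values of $c^\delta$. An interval of length at most $\ell$ meets at most one transit. If $s^\delta$ has equal values at its ends, it therefore meets none, and $c^\delta$ increases strictly on it. This proves injectivity. ■

### B. Exact bounds for a given game

*Theorem 1:* Let $e$ be regular, and let $c:[0,T]\to(0,\infty)$ solve

$$\dot c=H(c,e(t)),\qquad c(0)=c_0.$$

Every twin trajectory starting in $\Omega_{c_0}$ satisfies $V(x(t))\le c(t)$. Conversely, suppose that either

(a) $\dot c>0$ on $[0,T]$, or

(b) $n\ge3$ and $\dot c\ne0$ at the zeros of $e_u$.

Then for every $\varepsilon>0$, some twin has a trajectory with $V(x(0))=c_0$ and $V(x(t))\ge c(t)-\varepsilon$ on $[0,T]$.

*Proof:* The upper bound follows from $\dot V\le H(V,e)$ by scalar comparison.

For the converse, let $\eta>0$. Uniform continuity gives a partition, with no interior node at a zero of $e_u$, and distinct points $s_j$ such that

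$$\dot c(t)-\eta\le\psi(c(t),s_j,e(t))\le\dot c(t)\quad\text{on }[\tau_{j-1},\tau_j].$$

Let $\bar c$ solve (8) with $\bar c(0)=c_0$. By Gronwall's inequality, $\bar c-c$ and $\dot{\bar c}-\dot c$ are uniformly $O(\eta)$. Fix $\eta$ so small that $|\bar c-c|<\varepsilon/2$, and that $\dot{\bar c}$ has a positive lower bound in case (a) or is nonzero at the zeros of $e_u$ in case (b).

In case (a), apply Lemma 2 with $e^\delta=e$. For small $\delta$ the zeros of $e_u$ lie outside the transits, so Lemma 1 applies.

In case (b), take an embedded arc $\sigma:[0,N+1]\to M$ with $\sigma(j)=s_j$. Choose smooth $\varphi_\delta:[0,T]\to[0,N+1]$ with $\dot\varphi_\delta>0$, tending to $j$ on the $j$th interval except at interior nodes. Let $c^\delta$ solve $\dot c=\psi(c,\sigma(\varphi_\delta),e)$ from $c_0$. Dominated convergence and Gronwall's inequality give $c^\delta\to\bar c$ uniformly, and $\dot c^\delta\to\dot{\bar c}\ne0$ at each zero of $e_u$. The curve $\Psi(c^\delta,\sigma(\varphi_\delta))$ is an embedding because its second coordinate is one. Lemma 1 again applies. ■

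*Theorem 2:* Suppose that $a$ does not vanish identically on any level set $\{V=c\}$, $c>0$. This holds whenever $(\bar u,\bar w)$ is globally stabilizing. Then $E>0$ is safe for $(c_0,c_1)$ if and only if

$$\text{there is }c\in[c_0,c_1]\text{ such that }a\ge E|b|\text{ on }\{V=c\}. \tag{9}$$

If $n\ge3$, the equivalence also holds when only twins with $G=0$ near a given record are considered.

*Proof:* A level set on which $a$ vanishes is invariant under the unexplored loop, which global asymptotic stability excludes.

Let $H_E(c)=\max_{V=c}(-a+E|b|)$. This function is locally Lipschitz, and $\dot V\le H_E(V)$ whenever $|e|\le E$. If $H_E(c)\le0$, the level $c$ cannot be crossed upward. This proves sufficiency, for every plant satisfying (6) and without the hypothesis on $a$.

If (9) fails, then $H_E>0$ on an interval $[c_0',c_1']$ with $0<c_0'<c_0$ and $c_1'>c_1$. By compactness there are levels $c_0'=l_0<\dots<l_N=c_1'$, points $s_j\in M$ and vectors $e^{(j)}$ with $|e^{(j)}|\le E$ such that

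$$\psi(c,s_j,e^{(j)})>0\quad\text{for }c\in[l_{j-1},l_j].$$

After a small perturbation, the $s_j$ are distinct and $e_u^{(j)}\ne0$. Using these pairs in succession gives a solution of (8) that climbs from $c_0'$ to $c_1'$, with derivative bounded below by a positive constant.

For $1\le j<N$, choose $p_j\in M\setminus\{s_j,s_{j+1}\}$ with $a(\Psi(l_j,p_j))\ne0$. Let $s^\delta$ pass through $p_j$ at the midpoint of the $j$th transit. On the first half of that transit, scale $e^{(j)}$ smoothly down to zero. On the second half, scale $e^{(j+1)}$ up from zero. Take scaling factors that are flat at the midpoint and positive elsewhere.

The resulting $e^\delta$ is regular and satisfies $|e^\delta|\le E$. Its control component vanishes only at the midpoints, where $\dot c^\delta\to-a(\Psi(l_j,p_j))\ne0$. Lemmas 2 and 1 give a twin trajectory that starts below level $c_0$ and ends above level $c_1$. For $n\ge3$, Lemma 1 also gives $G=0$ near the record. ■

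*Remark 2:* Suppose that the nominal game is linear-quadratic with linear policies, and that $\lambda=\max_{x\ne0}(-a/V)>0$. Comparing $x$ with $-x$ gives $H(c,e)\ge\lambda c$. By Theorem 1, for every regular exploration, however small, the supremum of $V(x(T))$ over twins and initial states in $\Omega_{c_0}$ is at least $c_0\exp(\lambda T)$. If the plant is known to be linear, as in [7], then $G$ is constant and must be zero. The ambiguity thus arises in the passage to nonlinear plants.

### C. Loss of invariance after one iteration

The twins above are tailored to the signal. We now give one explicit family that also defeats random and adaptive explorations.

Fix $\kappa\ge1$, $\gamma_0\in(0,1)$ and $\omega\ge12\kappa^2/\gamma_0^2$, and put $\beta=\sqrt{2\omega-1}$. Consider

$$f=\begin{bmatrix}-\frac{1+\kappa^2}{2}&\omega\\-\omega&\omega-1\end{bmatrix}x,\quad g=\begin{bmatrix}0\\\beta\end{bmatrix},\quad k=\begin{bmatrix}\kappa\\0\end{bmatrix},\quad h=x. \tag{10}$$

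Substitution shows that (4) holds with

$$V^*=|x|^2,\qquad u^*=-\beta x_2,\qquad w^*=\kappa x_1.$$

Twins are taken with respect to $V^*$ and $\bar u=u^*$, so they all satisfy (4).

*Lemma 3:* Every twin of (10) has the following properties.

1. For $\alpha\in[0,1]$, the unexplored loop under $(u^*,\alpha w^*)$ satisfies $|x(t)|^2\le3\exp(-\omega t/2)|x(0)|^2$.
2. Under $u^*$, the $L_2$ gain from $w$ to $(h,u)$ is at most $\gamma_0$.
3. The policies $(u_0,w_0)=(u^*+w^*,0)$ are globally stabilizing and lead to $V_i=V^*$ for all $i\ge0$. Under them, every exploration with $|e|\le\rho_1/(2\beta)$ leaves the disc $|x|\le\rho_1$ invariant.

*Proof:* 1) For every twin the loop is

$$\dot x_1=\mu_\alpha x_1+\omega x_2,\qquad \dot x_2=-\omega x_1-\omega x_2,\qquad \mu_\alpha=\tfrac12\big((2\alpha-1)\kappa^2-1\big).$$

Let $U=x_1^2+x_1x_2+x_2^2$. Then $\frac12|x|^2\le U\le\frac32|x|^2$ and $|x_1(2x_1+x_2)|\le3U$. Since $|\mu_\alpha|\le\kappa^2$,

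$$\dot U=-\omega U+\mu_\alpha x_1(2x_1+x_2)\le-(\omega-3\kappa^2)U\le-\tfrac{\omega}{2}U.$$

2) Put $p=(1+\kappa^2)/2$ and $\Delta(s)=(s+p)(s+\omega)+\omega^2$. The transfer functions from $w$ to $x_1$ and $x_2$ are $\kappa(s+\omega)/\Delta$ and $-\kappa\omega/\Delta$. At frequency $\nu$,

$$|\Delta|^2=(p\omega+\omega^2)^2+\nu^4+\nu^2(p^2-\omega^2)\ge\omega^4+\nu^4-\nu^2\omega^2\ge\tfrac14(\omega^2+\nu^2)^2.$$

The squared gain is therefore

$$\frac{\kappa^2(\nu^2+\omega^2+2\omega^3)}{|\Delta|^2}\le\frac{4\kappa^2(1+2\omega)}{\omega^2}\le\frac{12\kappa^2}{\omega}\le\gamma_0^2.$$

3) Since $|u_0-u^*|=|w_0-w^*|$, identity (4) gives $\dot V^*=-|x|^2-u_0^2$ under $(u_0,w_0)$. So these policies are stabilizing, and $V^*$ solves (2). For stabilizing policies the solution of (2) is unique, because the difference of two solutions is constant along trajectories. Together with 1), this gives $V_i=V^*$ for all $i$. Finally, $\beta\ge\kappa$, so with exploration $\dot V^*\le-|x|^2+2\beta|x||e|$. ■

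For $L>0$, let $\Sigma_L$ be the polynomial twin given by

$$G(x)=Lx_2^2\,[-x_2,\ x_1]^{\mathrm T}.$$

*Theorem 3:* Let $\kappa>1$, $\mu=(\kappa^2-1)/2$, $E>0$ and $\rho_*=\kappa E/\mu$. Let $\rho_*<\rho_0<\rho_1$, and choose $T$ with

$$\rho_*+(\rho_0-\rho_*)\exp(\mu T)>\rho_1. \tag{11}$$

Let $\mathcal U$ be a compact subset of $L_1[0,T]$ whose members satisfy $0<|e_u|\le E$ almost everywhere. Then, for all sufficiently large $L$, every trajectory of $\Sigma_L$ under $(u^*,w^*)$ with

$$|x(0)|\ge\rho_0,\qquad e_u\in\mathcal U,\qquad |e_w|\le E$$

satisfies $|x(t)|>\rho_1$ at some $t\le T$.

The proof is an elementary instance of averaging by invariant measures of a fast flow [15]. The exploration holds the state near the $x_1$-axis for most of the time, and there $w^*$ pushes it outward.

*Proof:* In polar coordinates $(\rho,\theta)$, the explored system is

$$\dot\rho=\rho(\mu\cos^2\theta-\omega\sin^2\theta)+\kappa e_w\cos\theta+\beta e_u\sin\theta, \tag{12}$$

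$$\dot\theta=D+L\rho^2e_u\sin^2\theta, \tag{13}$$

where $D=-\omega-(\mu+\omega)\sin\theta\cos\theta+(\beta e_u\cos\theta-\kappa e_w\sin\theta)/\rho$.

Suppose that the claim fails along a sequence $L\to\infty$. Pass to a subsequence on which the signals $e_u$ converge in $L_1$ to some $\bar e\in\mathcal U$. Let $T_L$ be the first time at which $\rho=\rho_*$, or $T$ if there is none. On $[0,T_L]$ we have $\rho_*\le\rho\le\rho_1$, so $D$ is bounded independently of $L$.

Fix $\varepsilon\in(0,1)$. The function $\varepsilon/(\sin^2\theta+\varepsilon^2\cos^2\theta)$ has mean $1$ over a period. Hence there is a smooth periodic $\Phi$ with

$$\Phi'(\theta)=1-\frac{\varepsilon}{\sin^2\theta+\varepsilon^2\cos^2\theta},\qquad \sin^2\theta-\varepsilon\le\Phi'(\theta)\sin^2\theta\le\sin^2\theta. \tag{14}$$

Choose a smooth $\chi$ with $|\chi|\le1$ and $\int_0^T\big|\chi\bar e-|\bar e|\big|\,dt\le\varepsilon$. Integration by parts shows that $\int_0^{T_L}\chi\,\Phi'(\theta)\dot\theta\,dt$ is bounded independently of $L$. By (13),

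$$\int_0^{T_L}\chi e_u\,\rho^2\,\Phi'(\theta)\sin^2\theta\,dt=O(1/L).$$

Using (14), which also gives $|\Phi'\sin^2\theta|\le1$, and the convergence $e_u\to\bar e$, we obtain

$$\limsup_{L\to\infty}\int_0^{T_L}|\bar e|\,\rho^2\sin^2\theta\,dt\le\rho_1^2(1+ET)\,\varepsilon.$$

Since $\varepsilon$ is arbitrary and $\rho\ge\rho_*$, it follows that $\int_0^{T_L}|\bar e|\sin^2\theta\,dt\to0$. The measure of $\{|\bar e|<\eta\}$ tends to zero with $\eta$. Therefore

$$\int_0^{T_L}|\sin\theta|\,dt\to0.$$

By (12), $\dot\rho\ge\mu(\rho-\rho_*)-C|\sin\theta|$ on $[0,T_L]$, where $C=(\mu+\omega)\rho_1+\beta E$. Consequently

$$\rho(T_L)-\rho_*\ge\exp(\mu T_L)\big(\rho_0-\rho_*-o(1)\big).$$

For large $L$ the right side is positive, so $T_L=T$. Then (11) gives $\rho(T)>\rho_1$, a contradiction. ■

*Remark 3:* The signals that are held for a fixed sampling period and satisfy $0<\delta\le|e_u|\le E$ form a compact set $\mathcal U$. So a single plant $\Sigma_L$ defeats every rule that selects such values, including randomized rules that use all past observations. For a random exploration drawn independently of the plant, apply the theorem to each sample path. If almost surely $0<|e_u|\le E$ and $|e_w|\le E$ almost everywhere, the exit probability tends to $1$ as $L\to\infty$.

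### D. Applying a fraction of the disturbance policy

At the equilibrium, one may collect data under $(\bar u,\bar w)=(u^*,\alpha w^*)$. The choice $\alpha=1$ is the scheme of [8]. For smaller $\alpha$, its learning equation remains valid with $(\alpha-1)w^*+e_w$ in place of $e_w$, as in off-policy methods.

*Theorem 4:* Let $\alpha\in[0,1]$ and $0<c_0\le c_1$, and define

$$E_\alpha=\sqrt{\max(1-2\alpha,\,0)}\ \min_{V^*=c_1}|h|.$$

1. If $\alpha<1/2$, then in every game whose $V^*$ satisfies Assumption 1, every exploration with $|e|\le E_\alpha$ leaves $\Omega_{c_1}$ invariant.
2. Fix $V^*=|x|^2$ and $h=x$ on $\mathbb R^2$. For every $E>E_\alpha$ and $\gamma_0\in(0,1)$, some game with these data has properties 1) and 2) of Lemma 3, and yet an exploration with $|e|\le E$ takes its state from $\Omega_{c_0}$ out of $\Omega_{c_1}$.

*Proof:* Here

$$a=|h|^2+|u^*|^2+(1-2\alpha)|w^*|^2,\qquad |b|^2=4(|u^*|^2+|w^*|^2).$$

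For $\alpha<1/2$,

$$a\ge|h|^2+\tfrac14(1-2\alpha)|b|^2\ge\sqrt{1-2\alpha}\,|h||b|.$$

The sufficiency part of Theorem 2 gives 1).

For 2), use (10). At the point $(\sqrt c,0)$ of any level $c\le c_1$,

$$\frac{a}{|b|}=\sqrt c\;\frac{1+(1-2\alpha)\kappa^2}{2\kappa}.$$

If $\alpha<1/2$, take $\kappa=(1-2\alpha)^{-1/2}$, so that this ratio is at most $E_\alpha<E$. If $\alpha\ge1/2$, the ratio is at most $\sqrt{c_1}/(2\kappa)$, which is below $E$ for large $\kappa$. In both cases (9) fails. Theorem 2 supplies the twin, and Lemma 3 applies to it. ■

*Remark 4:* For $\alpha=0$, part 1) follows from the usual dissipation inequality [1]. The number $1/2$ mirrors the classical gain margin of optimal regulators [16]. Part 2) shows that neither a large attenuation margin nor a small initial set improves the constant.

## IV. EXAMPLES

The values below follow from the theorems; no simulation is used.

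First, take $\kappa=2$, $\omega=221$, $\beta=21$ and $\gamma_0=1/2$. The plant $\Sigma_L$ is

$$f=\begin{bmatrix}-2.5x_1+221x_2-21Lx_2^4\\-221x_1+220x_2+21Lx_1x_2^3\end{bmatrix},\quad g=\begin{bmatrix}-Lx_2^3\\21+Lx_1x_2^2\end{bmatrix},\quad k=\begin{bmatrix}2\\0\end{bmatrix}.$$

Let $\Omega$ be the disc of radius $2$. Consider explorations held for $0.1$ s, with $0.001\le|e_u|\le0.03$ and $|e_w|\le0.03$.

Under $u_0=2x_1-21x_2$ and $w_0=0$, all of them leave $\Omega$ invariant for every $L$, and the first iteration returns the Nash equilibrium. Without exploration, the equilibrium trajectories from the unit circle stay within radius $\sqrt3$. With exploration, (11) holds for $\rho_*=0.04$, $\rho_0=1$ and $T=0.5$. So for large $L$, every one of these explorations drives every initial state on the unit circle out of $\Omega$ within $0.5$ s. With $\alpha=3/8$, by contrast, every exploration of amplitude at most $1$ leaves $\Omega$ invariant for all $L$.

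Next, consider the benchmark of [8], where $\gamma=2$ and

$$V^*=\tfrac12|x|^2,\qquad u^*=-\tfrac12x_2(x_1+x_2),\qquad \gamma w^*=\tfrac14x_2^2.$$

We take $h^{\mathrm T}h=|x|^2$, the choice for which this $V^*$ solves the HJI equation. At the equilibrium,

$$a=|x|^2+u^{*2}-\tfrac1{16}x_2^4,\qquad |b|^2=4u^{*2}+\tfrac14x_2^4.$$

On the circle $|x|=2$, we have $a\ge2+|b|^2/4\ge\sqrt2\,|b|$. So the amplitude $\sqrt2$ is safe for the initial level $c_0=1$ used in [8] and any $c_1\ge2$.

On the ray $x=s(-1,2)$, we have $a=5s^2$ and $|b|=2\sqrt2\,s^2$. By Theorem 2, no amplitude above $5/(2\sqrt2)\approx1.77$ is safe, however large the region is. With $\alpha=0$, the amplitude $\sqrt{2c_1}$ is safe, and it grows without bound with the region.

## V. CONCLUSION

For smooth games satisfying Assumption 1 under stabilizing policies, the level sets of the learned critic determine exactly which exploration amplitudes are safe for all twins. The one-player guarantee does not extend to the on-policy scheme of [8]. At the equilibrium it is recovered, with the sharp factor $\sqrt{1-2\alpha}$, when a fraction $\alpha<1/2$ of the disturbance policy is applied. The negative results allow plants with arbitrarily large derivatives, and Theorem 3 requires a control exploration that is nonzero almost everywhere. They do not exclude guarantees based on prior bounds on the dynamics, or on switching the exploration off.

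## REFERENCES

[1] A. J. van der Schaft, "$L_2$-gain analysis of nonlinear systems and nonlinear state-feedback $H_\infty$ control," *IEEE Transactions on Automatic Control*, vol. 37, no. 6, pp. 770–784, 1992.

[2] H.-N. Wu and B. Luo, "Neural network based online simultaneous policy update algorithm for solving the HJI equation in nonlinear $H_\infty$ control," *IEEE Transactions on Neural Networks and Learning Systems*, vol. 23, no. 12, pp. 1884–1895, 2012.

[3] B. Luo, H.-N. Wu, and T. Huang, "Off-policy reinforcement learning for $H_\infty$ control design," *IEEE Transactions on Cybernetics*, vol. 45, no. 1, pp. 65–76, 2015.

[4] Y. Zhu, D. Zhao, and X. Li, "Iterative adaptive dynamic programming for solving unknown nonlinear zero-sum game based on online data," *IEEE Transactions on Neural Networks and Learning Systems*, vol. 28, no. 3, pp. 714–725, 2017.

[5] J. Wu, Y. Zhu, and H. Su, "Critic-free policy iteration for continuous-time zero-sum games: A policy-space Riccati approach," arXiv:2609.11564, 2026.

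[6] J. Y. Lee, J. B. Park, and Y. H. Choi, "Integral reinforcement learning for continuous-time input-affine nonlinear systems with simultaneous invariant explorations," *IEEE Transactions on Neural Networks and Learning Systems*, vol. 26, no. 5, pp. 916–932, 2015.

[7] H. Li, D. Liu, and D. Wang, "Integral reinforcement learning for linear continuous-time zero-sum games with completely unknown dynamics," *IEEE Transactions on Automation Science and Engineering*, vol. 11, no. 3, pp. 706–714, 2014.

[8] Q. Zhang, D. Zhao, Y. Zhu, and X. Chen, "Model-free reinforcement learning for nonlinear zero-sum games with simultaneous explorations," in *Proc. International Joint Conference on Neural Networks*, 2016.

[9] T. D. Vu and M. Doan, "Fixed-time resilient integral reinforcement learning for input-constrained unknown nonlinear systems under FDI attacks and disturbances: A data-driven admissible warm start," arXiv:2609.14067, 2026.

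[10] A. R. Teel and J. Hespanha, "Examples of GES systems that can be driven to infinity by arbitrarily small additive decaying exponentials," *IEEE Transactions on Automatic Control*, vol. 49, no. 8, pp. 1407–1410, 2004.

[11] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Transactions on Automatic Control*, vol. 65, no. 11, pp. 4753–4768, 2020.

[12] V. Nevistić and J. A. Primbs, "Constrained nonlinear optimal control: A converse HJB approach," California Institute of Technology, Tech. Rep. 96-021, 1996.

[13] S. Prajna and A. Rantzer, "On the necessity of barrier certificates," in *Proc. IFAC World Congress*, 2005.

[14] P. W. Michor and C. Vizman, "$n$-transitivity of certain diffeomorphism groups," *Acta Mathematica Universitatis Comenianae*, vol. 63, pp. 221–225, 1994.

[15] Z. Artstein and A. Vigodner, "Singularly perturbed ordinary differential equations with dynamic limits," *Proceedings of the Royal Society of Edinburgh Section A*, vol. 126, pp. 541–569, 1996.

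[16] R. Sepulchre, M. Janković, and P. V. Kokotović, *Constructive Nonlinear Control*. Springer, 1997.
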